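# Gradient Flow Solves Deep Low-rank Matrix Factorisation from Almost Every Initialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient flow of $\frac12\|S-W_\ell\cdots W_1A\|_F^2$. For $\ell=2$ and $A=I$, this is the low-rank matrix factorisation objective. In general, it is the square loss of a linear network. We prove that for every depth, all widths and all data, the flow converges exponentially fast to a global minimum from almost every initialisation. This settles the conjecture of Chitour, Liao and Couillet and of Bah, Rauhut, Terstiege and Westdickenberg. The obstacle is that the loss has saddle points with no negative curvature. We remove it with two theorems on arbitrary polynomial gradient flows. First, bounded trajectories never oscillate: their coordinates belong to every maximal Hardy field. Second, along almost every bounded trajectory, the smallest Hessian eigenvalue at time $t$ is at least $-o(1/t)$.

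## 1 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\lambda_{\min}$ for the smallest eigenvalue. "Almost every" refers to Lebesgue measure.

Functions of $t$ are identified when they agree for large $t$. For such germs, and in any ordered field containing $\mathbb R$, $a\lesssim b$ means $|a|\le C|b|$ for some real $C$. We write $a\prec b$ if this holds for every real $C>0$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We call $a$ *bounded* if $a\lesssim1$, and we set $g^\dagger=\dot g/g$.

A *Hardy field* is a field of real germs that is closed under differentiation. We fix one, $K$, that is maximal for inclusion. Its positive elements form $K^>$, and its elements that are integrable at infinity form $\mathfrak i$.

## 2 Introduction

Low-rank matrix factorisation is a basic test of our understanding of gradient methods on non-convex problems. Given $A\in\mathbb R^{d_0\times N}$ and $S\in\mathbb R^{d_\ell\times N}$, we look for factors $W_k\in\mathbb R^{d_k\times d_{k-1}}$ minimising

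$$F(W):=\tfrac12\,|S-W_\ell\cdots W_1A|^2,\tag{Deep MF}$$

by following the flow $\dot W=-\nabla F(W)$. For $A=I$, the minimisers are the factorisations of the best rank-$r$ approximations of $S$, where $r=\min_kd_k$.

Philippenko, Scaman and Massoulié (2024) study the case $\ell=2$ in a federated setting. They fix one factor with a power iteration, which makes the remaining problem convex. They also ask what mechanism lets gradient methods converge on the non-convex problem, and they point to deep learning as a motivation.

**Remark 1.** If clients hold disjoint rows of $S$, each keeps the corresponding rows of $W_\ell$, and the other factors are shared. The federated objective is then exactly $F$, so our results cover it.

For $\ell=2$ the mechanism is known. Every non-optimal critical point has a direction of negative curvature, and the stable manifold theorem applies. For $\ell\ge3$ this fails already at $W=0$, where the Hessian vanishes. Degenerate saddles can attract open sets, as the function $x^3$ shows. Chitour, Liao and Couillet (2023) and Bah et al. (2022) conjectured that the flow nevertheless finds a global minimum from almost every initialisation.

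Section 3 reviews earlier work. Section 4 states the results and deduces the conjecture, Section 5 gives two examples, and Section 6 concludes. The longer proofs are in the supplementary material.

**Contributions.**

- We prove the conjecture with no assumption on depth, widths, ranks, spectral gaps, or the scale and balance of the initialisation. Convergence is exponential (Theorem 3).
- We extend saddle avoidance to curvature that vanishes in the limit, for every polynomial objective (Theorem 2).
- We prove that bounded trajectories of polynomial gradient flows do not oscillate, in any dimension (Theorem 1). This gives the Arnold–Thom conjecture for polynomials.

## 3 Related Works

**The landscape.** Local minima of $F$ are global, and non-strict saddles appear from depth three (Kawaguchi 2016). Achour, Malgouyres and Gerchinovitz (2024) classify these saddles. The avoidance theorems of Lee et al. (2016) cover only strict ones.

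**The dynamics.** Bah et al. (2022) prove that almost every trajectory converges to a minimiser among matrices of *some* rank $k\le r$. Chitour, Liao and Couillet (2023) treat one hidden layer. Global convergence is also known for nearly balanced initialisations with small loss (Arora et al. 2019) and for very wide networks (Du and Hu 2019). Gusev, Golikov and Yarotsky (2026) record that the general multivariate case with $\ell\ge3$ was not established.

**Analytic gradient flows.** Łojasiewicz (1984) proved that bounded trajectories converge, at rate $O(t^{-\theta})$ for some $\theta>0$. Kurdyka, Mostowski and Parusiński (2000) proved Thom's conjecture that their secants converge. Convergence of the tangents is the Arnold–Thom conjecture, and non-oscillation is stronger still (Moussu 1997). To our knowledge, both were open for polynomials in general dimension.

Our length estimate adapts Kurdyka (1998). The barriers and the monotonicity argument of Appendix C.3 adapt Kurdyka, Mostowski and Parusiński (2000). We also rely on the theory of maximal Hardy fields of Aschenbrenner, van den Dries and van der Hoeven (2017, 2024).

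## 4 Theoretical Analysis

### 4.1 Three Properties of the Loss

The restriction of $W_1$ to the orthogonal complement of the range of $A$ does not move and does not affect $F$. We therefore assume that $AA^\top$ is invertible; the case $A=0$ is trivial. The first two properties are known.

**Property 1 (Boundedness).** *Every trajectory is bounded.*

*Proof.* Differentiation shows that $W_kW_k^\top-W_{k+1}^\top W_{k+1}$ is constant. Hence so is $|W_k|^2-|W_\ell|^2$. With $P=W_\ell\cdots W_1$, repeated substitution gives
$$PP^\top=(W_\ell W_\ell^\top)^\ell+O(1+|W_\ell|^{2\ell-2}).$$
Since $F$ decreases, $P$ is bounded. So $W_\ell$ is bounded, and so are the other factors. ∎

**Property 2 (No spurious minimum).** *Every local minimum of $F$ is global.*

The third property gives negative curvature *near* a critical point, even if there is none at the point.

**Property 3 (Nearby curvature).** *Let $W^*$ be a critical point. There is a constant $C$ such that, for $d=|W-W^*|$ small, some direction $v$ satisfies $|v|\le Cd$ and*
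$$\nabla^2F(W)[v,v]\le-2\big(F(W)-F(W^*)\big)+C|\nabla F(W)|^2+Cd^2|\nabla F(W)|.$$

### 4.2 Trajectories Do Not Oscillate

Negative curvature at all times does not imply instability. If the Hessian oscillates, a direction that is stretched at one time can be compressed later. The next theorem excludes this.

**Theorem 1.** *Let $f$ be a real polynomial on $\mathbb R^n$. Every bounded solution of $\dot x=-\nabla f(x)$ belongs to $K^n$.*

It has two immediate consequences.

- **Non-oscillation.** Every semialgebraic function of $(t,x(t))$ lies in $K$, so it is eventually monotone and of constant sign. This applies to the Hessian eigenvalues and to the entries of a semialgebraic eigenframe.
- **Tangents.** For a non-constant trajectory, $\dot x/|\dot x|$ converges.

### 4.3 Avoiding Degenerate Saddles

**Theorem 2.** *Let $f$ be a real polynomial. For almost every initial point whose trajectory is bounded,*
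$$\liminf_{t\to\infty}\;t\,\lambda_{\min}\big(\nabla^2f(x(t))\big)\ge0.$$

Strict saddle avoidance is this statement without the factor $t$.

**Corollary 1.** *For almost every initial point whose trajectory is bounded, one of the following holds, with $x_\infty$ the limit and $d=|x-x_\infty|$.*

1. *The point $x_\infty$ is a local minimum, and $d=O(e^{-ct})$ for some $c>0$.*
2. *Eventually $d>0$, $|\nabla f(x)|\asymp d/t$, $f(x)-f(x_\infty)\gtrsim d^2/t$, and $\lambda_{\min}(\nabla^2f(x))\ge-o(1/t)$.*

### 4.4 Global Convergence

**Theorem 3.** *For every depth, all widths and all $A,S$, the gradient flow of $F$ converges exponentially fast to a global minimum from almost every initialisation.*

*Proof.* By Property 1, Corollary 1 applies. In its second case,
$$|\nabla F|^2+d^2|\nabla F|=o(d^2/t).$$
Property 3 then gives $\lambda_{\min}\le-c/t$ for some $c>0$, a contradiction. So the first case holds, and Property 2 concludes. ∎

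- **Initialisation.** Any distribution with a density succeeds with probability one.
- **Reconstruction error.** For $A=I$, the limiting squared error is the Eckart–Young value $\sum_{i>r}\sigma_i^2(S)$.
- **Degenerate data.** Bottlenecks, repeated singular values and rank-deficient $A$ or $S$ are all allowed.

## 5 Examples

**A saddle that is avoided.** Let $F=\frac12(1-abc)^2$. The trajectory $a=b=c=-u$ with $u>0$ satisfies $u\sim1/t$ and converges to the saddle at $0$. The Hessian eigenvalues are $2u,-u,-u$, up to $O(u^4)$. They vanish in the limit, but $t\lambda_{\min}\to-1$, so Theorem 2 detects the instability.

**A saddle that is not avoided.** For $f=x^3$, every positive initial point converges to $0$, and $tf''\to2$. The second case of Corollary 1 can therefore occur, and a property specific to $F$ is needed.

## 6 Conclusion

**Take-away 1.** Adding factors creates degenerate saddles, but gradient flow still reaches an optimal factorisation almost surely.

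**Take-away 2.** For a polynomial objective, negative curvature of order $1/t$ along the trajectory is enough to avoid a saddle.

**Drawback 1.** The rate is asymptotic and depends on the initial point. We give no bound on the transient, which can be exponential in the depth (Shamir 2019).

Two directions remain open. The first is gradient descent with a fixed step. The second is the extension of Theorems 1 and 2 to analytic objectives.

# Supplementary material

Appendix A collects the tools. Appendices B, C and D prove the results of Subsections 4.1, 4.2 and 4.3.

## A Classical results

### A.1 Hardy fields

The field $K$ is real closed, contains $\mathbb R(t)$, and is closed under exponentials and antiderivatives. Its elements are eventually monotone. We use the following standard consequences.

- The set $\mathfrak i$ is a convex additive subgroup. It contains the derivative of every bounded element, and its members are $\prec1/t$.
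- If $g\lesssim h\prec1$, then $\dot g\lesssim\dot h$. If $0<m\prec M$, then $m^\dagger<M^\dagger$.
- If $t^{-p}\lesssim g\lesssim1$ for some real $p$, then $tg^\dagger$ has a finite limit.

An *$H$-field with constants $\mathbb R$* is an ordered differential field with constant field $\mathbb R$ in which every $g>\mathbb R$ has positive derivative.

**Proposition S1** (Aschenbrenner, van den Dries and van der Hoeven). *The field $K$ has no proper differentially algebraic $H$-field extension with constants $\mathbb R$.*

This combines two of their results. Maximal Hardy fields are $\omega$-free, newtonian and Liouville closed (2024). An $H$-field with these properties has no proper differentially algebraic $H$-field extension with the same constants (2017, Theorem 16.0.3).

**Lemma S1.** *Let $\mathbb F\supseteq K$ be a field of continuous germs, of finite transcendence degree over $K$. Let $D$ be a derivation of $\mathbb F$ extending $d/dt$ on $K$. If $\log|g|-\int^t Dg/g$ has a finite limit for every $g\ne0$, then $\mathbb F=K$.*

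*Proof.* The field $\mathbb F$ is ordered by eventual sign. If $g\to+\infty$, then $\int^t Dg/g\to+\infty$, so $Dg>0$.

If $Dg=0$ and $g\neq0$, then $g$ has a finite nonzero limit $c$. The element $g-c$ is also killed by $D$ and tends to zero, so $g=c$. Thus $\mathbb F$ is an $H$-field with constants $\mathbb R$. Finite transcendence degree makes it differentially algebraic over $K$, and Proposition S1 applies. ∎

### A.2 Semialgebraic functions

We freely use quantifier elimination, cell decomposition and semialgebraic choice (van den Dries 1998). A first-order statement holds in $K$ exactly when it holds in $\mathbb R$ for all large $t$. Thus a semialgebraic set $Z$ over $K$ defines real sets $Z_t$.

The parameters of a semialgebraic function can be taken algebraically independent over $\mathbb R$. Outside a set of lower dimension, the function is then jointly smooth in its parameters and variables, to any required order. In particular, its partial derivative in $t$ is again semialgebraic over $K$.

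We also use the **preparation theorem** (van den Dries and Speissegger 2002). On each piece of a finite semialgebraic partition, a semialgebraic function of parameters $p$ and a scalar $e$ has the form
$$g(p,e)=a(p)\,|e-\theta(p)|^q\,u(p,e),\qquad q\in\mathbb Q,\quad \tfrac12\le u\le2.$$

Below, $\Omega$ is a closed ball of real radius centred at $0$, or the unit sphere. On the sphere, gradients are tangential. Parts (b) and (c) are forms of the Bochnak–Łojasiewicz and Verdier inequalities.

**Lemma S2.** *The following hold over any real closed field, uniformly in parameters and with real constants.*

- *(a) For semialgebraic $g(y)$, there is a nowhere dense semialgebraic set $B$ with $|\nabla g|\operatorname{dist}(y,B)\lesssim|g|$.*
- *(b) For a polynomial $\Phi$ on $\Omega$, there are finitely many levels $b_j$ with $\min_j|\Phi(z)-b_j|\lesssim|z||\nabla\Phi(z)|$.*
- *(c) Let $\Phi(y,z)$ be polynomial in $z\in\Omega$ with coefficients semialgebraic in $y$. There is a nowhere dense semialgebraic set $B$ with*
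$$|\nabla_y\Phi|\operatorname{dist}(y,B)\lesssim|\Phi|+|z||\nabla_z\Phi|.$$

*Proof.* (a) Prepare $g$ in one coordinate. Subdivide until $u$ is monotone and either convex or concave. Then $|u'|$ is at most a constant divided by the distance to the endpoints. Put the endpoints and $\theta$ in $B$, and repeat for each coordinate.

(b) Let $z_e$ minimise $|z||\nabla\Phi|$ on $\{\Phi=e\}$. By (a), for a finite set $B$,
$$1=\langle\nabla\Phi(z_e),z_e'\rangle\lesssim|z_e||\nabla\Phi(z_e)|/\operatorname{dist}(e,B).$$

(c) Along a semialgebraic section $z(y)$,
$$\partial_i\Phi=\partial_i[\Phi(y,z(y))]-\langle\nabla_z\Phi,\partial_iz\rangle.$$
So (a) proves the inequality on that section. Choose the section to attain half the supremum over $z$ of $|\partial_i\Phi|/(|\Phi|+|z||\nabla_z\Phi|)$, with $0/0=0$.

It remains to see that this supremum is not infinite on an open set. If it were, we could choose a semialgebraic family of sections with ratio at least $T$. On a fixed segment in direction $i$, the constant and the number of exceptional points in (a) are bounded independently of $T$. This is impossible for large $T$. ∎

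Every semialgebraic set is a finite union of *sheets*, that is, smooth coordinate graphs of bounded slope over open sets. Suppose that $y$ lies on a sheet $Z$, at distance $\succ\varrho$ from every semialgebraic set of smaller dimension defined over a given base field. By (a), within distance $O(\varrho)$ of $y$, every function on $Z$ that is semialgebraic over this field either vanishes identically or satisfies
$$|\nabla g|\prec|g|/\varrho.\tag{S1}$$
Such a function is constant there up to a factor $1+o(1)$. Also, $Z$ has curvature $\prec1/\varrho$, so nearest-point projection is well defined at this scale.

### A.3 Motion near a sheet

Let $Z_t$ be a moving sheet with orthonormal normal frame $N(t,y)$. Its normal velocity $u(t,y)=N^\top\dot y$ does not depend on the curve $y(t)\in Z_t$ used to compute it. Put
$$\Phi(t,y,\nu)=f(y+N\nu)+\langle u,\nu\rangle.$$
Consider a curve $z=y+v$ with $v=N\nu$, and its residual $R=\dot z+\nabla f(z)$. For every tangent vector $\tau$,
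$$\nabla_\nu\Phi=N^\top(R-\dot v),\qquad
\partial_\tau\Phi=\langle R-\dot y-2\dot N\nu,\tau\rangle+\langle(\partial_\tau N)\nu,R-\dot v\rangle.\tag{S2}$$

The first identity is direct. For the second, parametrise $Z_t$ so that $y(t)$ has constant coordinates. Differentiating $N^\top\tau=0$ in time gives $\partial_\tau u=(\partial_\tau N)^\top\dot y-\dot N^\top\tau$. Now substitute $\nabla f=R-\dot y-\dot v$ and $\langle\dot v,\tau\rangle=\langle\dot N\nu,\tau\rangle$.

## B Proofs of Subsection 4.1

Properties 2 and 3 are preserved by invertible linear changes of variables. Replacing $W_1$ by $W_1(AA^\top)^{1/2}$ and adjusting $S$, we may assume that $F=g(P)$ up to a constant, where $g(P)=\frac12|P-S|^2$. Let $\bar r$ be the rank of the product $P^*$ at $W^*$.

Write a matrix of rank $\bar r$ as $UC$, where $U$ has orthonormal columns. Then
$$g(UC)=\tfrac12|C-U^\top S|^2-\tfrac12\operatorname{Tr}(U^\top SS^\top U)+\text{const}.$$
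The trace is a Morse–Bott function on the Grassmannian, and its local maxima are global. So the restriction of $g$ to rank $\bar r$ is Morse–Bott, and its local minima are global.

**Splitting.** For $W$ near $W^*$, write $P=\bar P+Z$, where $\bar P$ is the rank-$\bar r$ truncated SVD, with singular vectors $U,V$. For each $k$,
$$\mathbb R^{d_k}=\operatorname{Im}(W_k\cdots W_1V)\oplus E_k,\qquad E_k=\ker(U^\top W_\ell\cdots W_{k+1}).$$
These splittings depend smoothly on $W$, and the factors preserve them. The restrictions $Z_k:E_{k-1}\to E_k$ have product $Z$, which vanishes at $W^*$.

**Normal form.** A sequence of linear maps has bases made of chains: each vector is sent to the next one of its chain, and the last is sent to zero or lies in the final space. Choose such bases for the $Z_k^*$. Call a chain *input* if it starts in $E_0$, *output* if it ends in $E_\ell$, and *middle* otherwise. No chain is both input and output, because the product vanishes.

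For nearby $Z_k$, modify these bases as follows.

1. For each input chain, pull back its last coordinate functional through the $Z_k$. Use these functionals as the input coordinates.
2. Move the middle and output vectors into the common kernel of these functionals.
3. Push the first vector of each output chain forward through the $Z_k$.

The bases change by $O(d)$. In the order input, middle, output,
$$Z_k=\begin{pmatrix}\pi_k&0&0\\a_k&m_k&0\\y_k&b_k&\iota_k\end{pmatrix},\qquad a_k,b_k,y_k=O(d),$$
where $\pi_k$ and $\iota_k$ do not depend on $W$. Hence $Z=Z^{\rm dir}+Z^{\rm mid}$. Here $Z^{\rm dir}$ is a fixed linear function of $y$ in these bases, and $Z^{\rm mid}=O(d^2)$ is bilinear in $(a,b)$.

**Proof of Property 3.** Put $G=P-S$. We have $G^\top P=(\nabla_1F)^\top W_1$ and $GP^\top=(\nabla_\ell F)W_\ell^\top$. So $U^\top G$ and $GV$ are $O(|\nabla F|)$.

Since $U^\top Z=0$ and $ZV=0$, the gradient of $g$ along the rank-$\bar r$ manifold at $\bar P$ is $O(|\nabla F|)$. The Morse–Bott property gives $|g(\bar P)-F(W^*)|\lesssim|\nabla F|^2$. Therefore
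$$\langle G,Z\rangle=g(P)-g(\bar P)+\tfrac12|Z|^2\ge F(W)-F(W^*)+\tfrac12|Z|^2-C|\nabla F|^2.$$

The matrix $Z^{\rm dir}$ has a preimage $\tilde y$ with $|\tilde y|\lesssim|Z^{\rm dir}|\lesssim|Z|+d^2$. Moving $W$ in the direction $\tilde y$ moves $P$ in the direction $Z^{\rm dir}$, so
$$|\langle G,Z^{\rm dir}\rangle|\lesssim|\nabla F|\,(|Z|+d^2).$$
Subtracting, and absorbing $|\nabla F||Z|$ with the term $\frac12|Z|^2$, we obtain
$$\langle G,Z^{\rm mid}\rangle\ge F(W)-F(W^*)-C|\nabla F|^2-Cd^2|\nabla F|.$$

Finally, let $v$ have blocks $a_k$ and $-b_k$, and zeros elsewhere. Then $|v|\lesssim d$, and the product at $W+sv$ is $P-s^2Z^{\rm mid}$. Thus $\nabla^2F[v,v]=-2\langle G,Z^{\rm mid}\rangle$. ∎

**Proof of Property 2.** Let $W^*$ be a local minimum. Multiplying $W_1$ and $W_\ell$ by matrices near the identity shows that $P^*$ is a local minimum in rank $\bar r$, hence a best approximation of that rank. If some $E_k$ is zero, then $\bar r=r$ and we are done. We are also done if $S=P^*$.

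Otherwise, $S-P^*$ is a nonzero map from $E_0$ to $E_\ell$. So $\langle S-P^*,Z_\ell\cdots Z_1\rangle$ is a nonzero polynomial, and it is nonzero at some $(Z_k)$ arbitrarily close to $(Z_k^*)$. In the normal form, multiply all $a_k$ and $y_k$ by $s\in[-1,1]$. The point stays close to $W^*$, and its loss is
$$F(W^*)-s\langle S-P^*,Z\rangle+\tfrac12s^2|Z|^2.$$
This is below $F(W^*)$ for small $s$ of the right sign, a contradiction. ∎

## C Proof of Subsection 4.2

We approximate the trajectory as well as possible by elements of $K^n$. If the approximation were not exact, we would obtain an extension of $K$ forbidden by Lemma S1.

### C.1 A length estimate

Let $I$ be a nonempty, proper, upward closed subset of $K^>$, stable under positive real multiples. Let $K'$ be the real closure of $K(\rho)$, where $\rho$ is a new element with $K^>\setminus I<\rho<I$.

Elements of $K'$ are represented by functions $g(t,\rho)$. A first-order statement holds in $K'$ exactly when it holds on some *zone*
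$$t\text{ large},\qquad m_-(t)\le\rho\le m_+(t),\qquad m_-\in K^>\setminus I,\quad m_+\in I.$$

Write $\partial=\partial_t$ and $\delta=\rho\,\partial_\rho$. We need three facts.

- For every $g$, $\delta g\lesssim g$. This follows from Lemma S2(a), because $|\rho-c|\gtrsim\rho$ for all $c\in K$.
- For bounded $g$, $\delta g\prec1$, because $\log(m_+/m_-)\to\infty$ in every zone.
- The elements $\partial g$ with $g$ bounded have a common bound. Indeed, $(\partial g)(m)=\frac d{dt}g(m)-m^\dagger(\delta g)(m)$ for $m\in K$ in a suitable zone. Inside one fixed zone, $|m^\dagger|\le1+|m_-^\dagger|+|m_+^\dagger|$.

We work in either of two settings.

- **Over $K$.** Here $D=d/dt$, $\delta=0$, $\sigma=0$ and $\mathfrak j=\mathfrak i$. A zone just means that $t$ is large.
- **Over $K'$.** Here $D=\partial+h\delta$ with $h\in K'$. The set $\mathfrak j$ is a proper convex subgroup containing $Dg$ for all bounded $g$. For a curve $\rho(t)$, we put $\sigma=\rho^\dagger-h$.

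In both settings, coefficients change in time by $D+\sigma\delta$. On functions of $z$, the operators $D$ and $\delta$ act on the parameters only.

**Lemma S3.** *Let $G$ be bounded, semialgebraic and smooth on a bounded domain. There is $a\in\mathfrak j$ such that, uniformly,*
$$|DG|\le a(1+|\nabla G|),\qquad\delta G\prec1+|\nabla G|.$$
*On the zero set in $\Omega$ of any polynomial $G$, the same bounds hold without the term $1$.*

*Proof.* At a point $z$ with coordinates in the field, $(DG)(z)=D(G(z))-\langle\nabla G,Dz\rangle$. Hence every value of $|DG|/(1+|\nabla G|)$ lies in $\mathfrak j$. These values form a semialgebraic set, which has an upper bound because $\mathfrak j$ is proper. Its supremum is at most twice one of its members, so it lies in $\mathfrak j$. The other claims follow from the same identity. ∎

**Lemma S4.** *Fix a polynomial $\Psi$ over the field, $a_0\in\mathfrak j$ and a real $C_0$. There are $a\in\mathfrak j$, a real $C$ and a zone with the following property. Suppose that on a compact time interval $J$ the curve stays in the zone, and that*
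$$z\in\Omega,\qquad\dot z=-\nabla\Psi,\qquad|\sigma|\le C_0(|\dot z|+|a_0|).$$
*Then $\int_J|\dot z|\le C+\int_Ja$.*

*Proof.* Let $z_e$ minimise $|\nabla\Psi|$ on $\{\Psi=e\}$, with minimum $\mu(e)$. Cut the range of $\Psi$ into finitely many points and open intervals on which the coordinates of $z_e$ are smooth and monotone.

On one such interval, let $\psi$ be the sum of these coordinates, each with the sign that makes it increasing. Then $\psi$ is bounded. Since $1=\langle\nabla\Psi,z_e'\rangle$, we have $\psi'\ge1/\mu$. So $G_0=\psi\circ\Psi$ satisfies $|\nabla G_0|\ge1$. Lemma S3 gives a positive $a_1\in\mathfrak j$ with
$$|(D+\sigma\delta)G_0|\le(a_1+|\dot z|/4)\,|\nabla G_0|.$$

Subdivide into intervals $(e_0,e_1)$ on which either $\mu\ge4a_1$ or $\mu<4a_1$. Set $G=G_0-\psi(e_0)$ in the first case and $G=(\Psi-e_0)/(4a_1)$ in the second. In both cases $G=\chi(G_0)$ with $0<\chi'\le1$, and $G$ ranges over $(0,L)$ with $L$ bounded.

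Apply Lemma S3 to $\chi$. For any real $\epsilon>0$, there is $a_2\in\mathfrak j$ such that, on a smaller zone,
$$\dot G\le|\nabla G|\big(a_1-\tfrac34|\dot z|\big)+a_2+\epsilon|\dot z|\le-\tfrac12|\dot z|+a_1+a_2+\epsilon|\dot z|.$$
In the first case, the last step uses $|\dot z|\ge4a_1$ and $|\nabla G|\ge1$. In the second, it uses $|\nabla G|=|\dot z|/(4a_1)$.

Integrate over the time intervals on which $e_0<\Psi<e_1$. Complete upward and downward crossings alternate, so the boundary terms total at most $3\sup L+2\int_J|\dot L|$. Moreover, $|\dot L|\le a_3+\epsilon|\dot z|$ for some $a_3\in\mathfrak j$.

At almost every time when $\Psi$ equals an endpoint $e$, we have $|\dot z|^2=(D+\sigma\delta)(\Psi-e)$. Lemma S3 gives $|\dot z|\le a_4+\epsilon|\dot z|$ at those times, with $a_4\in\mathfrak j$. Sum over the finitely many intervals and endpoints, and take $\epsilon$ small. ∎

### C.2 Moving frames

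Let $x(t)$ be a bounded trajectory, and define
$$I=\{m\in K^>:\ x-c\lesssim m\text{ for some }c\in K^n\}.$$
For any $c\in K^n$ and $m\in K^>$, the curve $\zeta=(x-c)/m$ is a gradient trajectory of the polynomial
$$\Psi_{c,m}(\zeta)=m^{-2}f(c+m\zeta)+m^{-1}\langle\dot c,\zeta\rangle+\tfrac12m^\dagger|\zeta|^2.$$
If $x-c\lesssim m$, Lemma S4 shows that $\zeta$ has finite length, so it converges.

In that case, let $\zeta_0\in K^n$ minimise $|\nabla\Psi_{c,m}|$ on a real ball containing $\zeta$. The minimum is at most $|\dot\zeta|$, so it is integrable. The derivative $\dot\zeta_0$ is integrable too. Thus $z_m=c+m\zeta_0$ satisfies
$$z_m\in K^n,\qquad z_m-x\lesssim m,\qquad|\dot z_m+\nabla f(z_m)|\in m\mathfrak i.\tag{S3}$$

Call a semialgebraic set $Z$ over $K$ *adherent* if $\operatorname{dist}(x(t),Z_t)\lesssim m$ for all $m\in I$.

### C.3 If a point is adherent, then $x\in K^n$

Let $c$ be adherent. If $(x-c)/m$ has a nonzero limit $\zeta_\infty$ for some $m\in I$, then $m$ has the least order in $I$, and we replace $c$ by $c+m\zeta_\infty$. We may thus assume that $z=x-c\prec m$ for all $m\in I$.

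Suppose first that $I=K^>$. With $R=\dot c+\nabla f(c)$, we have $\dot z=-R+O(|z|)$. If $R\ne0$, a dominant coordinate satisfies $\dot z_i\sim-R_i$. Then $z_i\sim\int_t^\infty R_i$, a nonzero element of $K$, which is impossible. So $|\dot z|\lesssim|z|$, and $z\prec e^{-Ct}$ for every $C$ forces $z=0$.

Suppose now that $I\ne K^>$. We derive a contradiction. Write $z=\rho\theta$ with $|\theta|=1$, and work over $K'$ with
$$\Psi(\theta)=\rho^{-2}\big(f(c+\rho\theta)+\rho\langle\dot c,\theta\rangle\big).$$
The equations of motion are $\dot\theta=-\nabla\Psi$ and $\rho^\dagger=-(\delta+2)\Psi$.

Let $b_1<\dots<b_p$ be the levels of Lemma S2(b), and put $h_i=-(\delta+2)b_i$. Parts (b) and (c) of that lemma give
$$\min_i|\Psi-b_i|\lesssim|\dot\theta|,\qquad|\rho^\dagger-h_i|\lesssim|\Psi-b_i|+|\dot\theta|.\tag{S4}$$

We use Steps 1 and 2 with two choices of a convex subgroup $\mathfrak n\subset K'$. The first choice consists of the $g$ such that $g(m)\in\mathfrak i$ for all sufficiently large $m\in K^>\setminus I$. By preparation, any other $g$ has $g(m)\notin\mathfrak i$ for all such $m$. The second choice is $\{0\}$.

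Put $D_i=\partial+h_i\delta$. Let $\mathfrak j_i$ be the convex subgroup generated by $\mathfrak n$ and the $D_ig$ with $g$ bounded. It is proper, by the facts in C.1.

**Step 1: one-way barriers.** Group the levels from below. A group starts at $b_i$ and contains all later $b_j$ with $b_j-b_i\in\mathfrak j_i$. Let $b_j$ be its last level. If $j<p$, then $\Delta=b_{j+1}-b_j\notin\mathfrak j_i$.

Put $G=(\Psi-b_j)/\Delta$. Where $1/3\le G\le2/3$, (S4) gives $|\dot\theta|\gtrsim\Delta$ and $|\rho^\dagger-h_i|\lesssim|\dot\theta|$. By Lemma S3, for some $a\in\mathfrak j_i$,
$$\dot G\le|\nabla G|\big(a+o(|\dot\theta|)-|\dot\theta|\big)<0.$$
So, within a zone, each barrier $\{G=\eta\}$ with $\eta\in[1/3,2/3]$ can be crossed only downwards. One barrier between each pair of consecutive groups divides the zone into *cells*.

**Step 2: motion inside a cell.** In the cell of the group starting at $b_i$, (S4) gives
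$$|\sigma|=|\rho^\dagger-h_i|\lesssim|\dot\theta|+(b_j-b_i).$$
Lemma S4 then gives $\int_J|\sigma|\le C+\int_J(|D_ig|+\gamma)$, for some bounded $g$ and some $\gamma\ge0$ in $\mathfrak n$.

Shrink the zone so that $D_ig$ has constant sign and $|\delta g|\le1/2$. Since $\dot g=D_ig+\sigma\delta g$, we have $\int_J|D_ig|\le2\sup|g|+\frac12\int_J|\sigma|$. Therefore
$$\int_J|\rho^\dagger-h_i|\le C_1+2\int_J\gamma\tag{S5}$$
whenever the trajectory stays in this cell during $J$. The zone and $C_1$ do not depend on the choice of the $\eta$.

**Step 3: the trajectory stays in the zone.** Use the first choice of $\mathfrak n$. Take $m\notin I$ with $m\ge2m_-$, large enough that every $\gamma(m)$ is integrable and no $\Delta(m)$ is.

We extend each barrier to the ball $\rho\le m$ as the level set
$$\Psi_{c,m}(z/m)=b_j(m)+\eta\Delta(m)+\tfrac12m^\dagger.$$
The two definitions agree on $\rho=m$. By Lemma S2(b), for all but finitely many real $\eta$, we have $|\nabla\Psi_{c,m}|\gtrsim\Delta(m)$ on this level set. Choose such an $\eta$. Since $\Delta(m)\notin\mathfrak i$, Lemma S3 over $K$ shows that this part of the barrier is also crossed only downwards.

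The trajectory therefore stays eventually on one side of each extended barrier. Whenever $\rho\ge m$, it is in one fixed cell.

The function $h_i-m^\dagger$ has finitely many sign changes in $\rho$. For a large real $\lambda$, it has constant sign on the band $\lambda m\le\rho\le e^{C_1+2}\lambda m$. On this band, $\gamma\lesssim\gamma(m)$ is integrable. By (S5), at late times the band can be crossed in at most one direction.

Since $m\notin I$, we have $\limsup\rho/m=\infty$. Hence $\rho\ge m$ eventually. As $m$ was arbitrarily large outside $I$, the germ $\rho(t)$ lies between $K^>\setminus I$ and $I$.

**Step 4: contradiction.** Evaluation at $\rho(t)$ now makes $K'$ a field of germs. Use Steps 1 and 2 with $\mathfrak n=\{0\}$. The trajectory stays in the zone, so it ends in one cell, and (S5) gives $\int^\infty|\sigma|<\infty$.

For $g\ne0$, the difference $\dot g/g-D_ig/g=\sigma\,\delta g/g$ is then integrable. Lemma S1 gives $K'=K$, which is false. ∎

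### C.4 Some point is adherent

Suppose not. Then $I$ has no element of least order, since a centre for such an element would be adherent. Below, "small $m$" means $m\in I$ with $m\prec M$ for a suitable $M\in I$.

Choose an adherent sheet $Z$ of minimal dimension $k\ge1$. Every semialgebraic set of smaller dimension is at distance $\succ m$ from $x$ for small $m$. So each semialgebraic function on $Z$ obeys (S1) with $\varrho=m$, for small $m$.

Let $y(t)$ and $y_m\in K^n$ be the projections of $x(t)$ and $z_m$ on $Z$. Each semialgebraic function $g$ on $Z$ either vanishes near $y$ or satisfies $g(y)\sim g(y_m)$ for small $m$. The germs $g(y(t))$ therefore form a real closed field $\mathbb F$ of transcendence degree $k$ over $K$. We construct a derivation on it.

**Step 1: the approximate solutions.** Write $z_m=y_m+N\nu$, with $\nu\lesssim m$. The entries of $N$ and $\nu/m$ are bounded elements of $K$. Hence $\dot N\in\mathfrak i$ and $\dot\nu-m^\dagger\nu\in m\mathfrak i$, entrywise. Also, $\langle(\partial_\tau N)\nu,N\nu\rangle=0$. With $\Pi$ the tangent projector, (S2) and (S3) give
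$$\nabla_\nu\Phi+m^\dagger\nu\in m\mathfrak i,\qquad\nabla_y\Phi+\Pi\dot y_m\in m\mathfrak i.\tag{S6}$$

For $h\in\mathbb F$, viewed as a function on $Z$, put $\Phi^h=\Phi+h|\nu|^2/2$. By Lemma S2(b,c), there are $M\in I$ and finitely many functions $b_j$ on $Z$ such that, at $(y_m,\nu)$ for small $m$,
$$\min_j|\nabla_y\Phi^h-\nabla b_j|\lesssim|\nu|\,|\nabla_\nu\Phi^h|/M.\tag{S7}$$

**Step 2: the choice of $h$.** We claim that $h$ and $M$ can be chosen so that, for every $M'\in I$ and all small $m$,
$$|h-M^\dagger|\lesssim|(m/M)^\dagger|,\qquad m^2|\nabla h|\in M'\mathfrak i.\tag{S8}$$

Suppose first that, for some $h\in\mathbb F$, the order of $m^\dagger-h$ does not stabilise for small $m$. Given $M'\in I$, there is $m\prec M'$ in $I$ for which $m^\dagger-h$ and $M'^\dagger-h$ have different orders. Then $|h-M'^\dagger|\lesssim|(m/M')^\dagger|$, and this persists for smaller $m$. Taking $M'=M$ gives the first claim. Applying (S1) to $h-M'^\dagger$ gives
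$$m^2|\nabla h|\lesssim m|(m/M')^\dagger|=M'\,\big|\tfrac d{dt}(m/M')\big|\in M'\mathfrak i.$$

Otherwise, the order of $m^\dagger-h$ stabilises for every $h\in\mathbb F$. By preparation, so does the order of every semialgebraic function of $m^\dagger$ over $\mathbb F$. Apply Lemma S2 to $\Phi+\kappa|\nu|^2/2$ with a constant parameter $\kappa$. The distance from $y$ to the exceptional set is semialgebraic in $\kappa$ over $\mathbb F$. So one radius $M_0\in I$ works in (S7) for all constants $h=m^\dagger$ with $m$ small. Choose a small $M\prec M_0$ and set $h=M^\dagger$. Both left-hand sides in (S8) vanish.

**Step 3: the derivation.** By (S6) and (S8), the right-hand side of (S7) is at most $Cm\,|\frac d{dt}(m/M)|$ plus an element of $m\mathfrak i$. It therefore lies in $m\mathfrak i$.

Some index $j$ attains the minimum in (S7) for arbitrarily small $m$. Define the vector field $w=-\nabla b_j+Nu$ on the moving sheet. For every $M'\in I$, there are arbitrarily small $m$ with
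$$e_m:=\dot y_m-w(y_m)\in M'\mathfrak i.$$
The vector $e_m$ is tangent to $Z$. Differentiation along the space-time field $(1,w)$ defines a derivation $D$ of $\mathbb F$ that extends $d/dt$ on $K$.

Take $g\ne0$ in $\mathbb F$. Choose $g_0\in K$ with $g\sim g_0$, and $M'\in I$ with $|\nabla g|\lesssim|g|/M'$. For the $m$ above,
$$\big(Dg/g-g_0^\dagger\big)(y_m)=\big(g(y_m)/g_0\big)^\dagger-\langle\nabla g/g,\,e_m\rangle\in\mathfrak i.$$
For small $m$, the left-hand side has the same order at $y_m$ as at $y(t)$. So $Dg/g-g_0^\dagger$ is an integrable germ, and $\log|g|-\int^t Dg/g$ converges.

Lemma S1 gives $\mathbb F=K$, contradicting $k\ge1$. Together with C.3, this proves Theorem 1. ∎

## D Proofs of Subsection 4.3

### D.1 Proof of Theorem 2

**Step 1: typical points.** Let $R_0\subset\mathbb R$ be a countable real closed field containing the coefficients of $f$. In this proof, "semialgebraic" means over $R_0$.

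For semialgebraic $U\subset\mathbb R^{1+n}$ and an integer $T$, let $B_{U,T}$ be the Borel set of initial points with $(t,x(t))\in U$ for all $t\ge T$. There are countably many such sets. So almost every point is a density point of each one that contains it. Fix such a point, with bounded trajectory $x$, and suppose that the conclusion fails.

By Theorem 1, $(t,x(t))$ eventually lies either in $U$ or in its complement. The finite limits of semialgebraic functions of $(t,x(t))$ form a countable set $\mathcal A=-\mathcal A$. Choose a real $c>0$ outside $\mathcal A$ with $\lim t\lambda_{\min}<-2c$.

**Step 2: nearby trajectories.** A semialgebraic orthonormal eigenframe of the Hessian has derivative $o(1/t)$ along $x$. In this frame, the linearised equation is $\dot\xi=-\Lambda\xi+o(|\xi|/t)$ with $\Lambda$ diagonal.

Choose $c'\in(c,2c)\setminus\mathcal A$. Let $\xi_+$ collect the coordinates with $\lim(-t\lambda_i)>c'$, and $\xi_-$ the others. At late times, $q=|\xi_+|^2-|\xi_-|^2$ satisfies $\dot q\ge2c'q/t$. So an open cone of initial perturbations grows at least like $t^{c'}$.

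Enumerate the semialgebraic sets that eventually contain $(t,x(t))$, starting with one that is bounded in $x$. Let $U_j$ be the intersection of the first $j$, and let $T_j$ be a positive integer time after which $(t,x(t))$ stays in $U_j$.

By density, $B_{U_j,T_j}$ meets a slightly narrower cone arbitrarily near $x(0)$. Choose a trajectory $x_j$ starting there, so close to $x$ that $t^{-c}|x_j-x|$ attains its maximum over $t\ge1$ at a time $t_j\ge jT_j$. Put
$$\varrho_j=|x_j(t_j)-x(t_j)|,\qquad\zeta_j(s)=(x_j-x)(st_j)/\varrho_j.$$
Then
$$|\zeta_j(1)|=1,\qquad|\zeta_j(s)|\le s^c\quad\text{for }s\ge1/j.\tag{S9}$$

We show that a subsequence of $\zeta_j$ converges, locally uniformly on $(0,\infty)$, to a finite combination of the functions $s^\alpha$ and $s^\alpha\log s$ with $\alpha\in\mathcal A$. Since $c\notin\mathcal A$, such a combination is bounded by $s^c$ on $(0,\infty)$ only if it is zero. This will contradict (S9).

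All estimates below hold for $t=st_j$, with $s$ in a compact subset of $(0,\infty)$. Any semialgebraic inequality that holds eventually along $x$ also holds there along $x_j$, for large $j$.

**Step 3: the equation for the difference.** We claim that
$$x_j-x=\xi+(v_j-v)+o(\varrho_j),\qquad\dot\xi=-H\xi+(e_j-e)+o\big(|H\xi|+\varrho_j/t_j\big).\tag{S10}$$
Here $H$ is a symmetric operator that is semialgebraic in $x$. Along a subsequence, the coordinates of $v,v_j,te,te_j$, divided by $\varrho_j$, converge to multiples of powers $s^\alpha$ with $\alpha\in\mathcal A$.

If $\varrho_j\le t_j^{-2}$ along a subsequence, this is Taylor's formula, with $\xi=x_j-x$, $H=\nabla^2f(x)$ and $v=v_j=e=e_j=0$. So assume $\varrho_j>t_j^{-2}$.

Pass to a subsequence along which $\operatorname{dist}(x(t_j),Z)/\varrho_j$ converges in $[0,\infty]$ for every semialgebraic $Z\subset\mathbb R^n$. Choose a sheet $Z$ of minimal dimension for which the limit is finite.

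A bounded semialgebraic function $g$ along $x$ has one of two behaviours. Either $g\lesssim t^{-3}$ and $\dot g\lesssim t^{-4}$, or $tg^\dagger$ has a limit in $\mathcal A$. Apply this to the distance functions. Both trajectories remain within $O(\varrho_j)$ of $Z$, and at distance $\gg\varrho_j$ from each semialgebraic set of smaller dimension. So (S1) applies on $Z$ at scale $\varrho_j$.

Project on $Z$, writing $x=y+v$ and $x_j=y_j+v_j$. Along both trajectories, $\dot v=O(\varrho_j/t_j)$ and $\dot N=o(1/t_j)$. Use (S2) with $R=0$ and $u=0$. Choose the level function $b$ of Lemma S2(b) that eventually works along $x$. Lemma S2(c) gives
$$\dot y=-\nabla b(y)+e,\qquad\dot y_j=-\nabla b(y_j)+e_j,\qquad e,e_j=O(\varrho_j/t_j).$$
The quantities $v$ and $te$ are semialgebraic in $(t,x)$. The two behaviours above give the claimed power limits.

Let $\gamma:[0,1]\to Z$ be the short geodesic from $y$ to $y_j$. Put $\xi=\gamma'(0)$, and let $H$ be the Riemannian Hessian of $b$. Derivatives are now covariant, and vectors are compared by parallel transport. The first part of (S10) holds because the second fundamental form $\mathrm{II}$ is $o(1/\varrho_j)$.

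At $y$, we have $\mathrm{II}(\dot y,\cdot)=O(|\dot N|)$, so $\mathrm{II}(\nabla b,\cdot)=o(1/t_j)$. By (S1), this last bound holds all along $\gamma$. Next apply (S1) to the eigenvalues and an eigenframe of $H$. For unit $\tau$, this gives $\langle(\nabla_\tau H)\gamma',\gamma'\rangle=o(|H\gamma'|)$.

By the Ricci identity and the Gauss equation, exchanging $\tau$ and $\gamma'$ in the derivative costs $O(\varrho_j^2|\mathrm{II}||\mathrm{II}(\nabla b,\cdot)|)$. Hence $(H\gamma')'=o(|H\gamma'|+\varrho_j/t_j)$. With $\mathcal E=|H\xi|+\varrho_j/t_j$, integration gives
$$\nabla b(\gamma(\lambda))-\nabla b(y)=\lambda H\xi+o(\mathcal E),\qquad0\le\lambda\le1.$$

The Jacobi field $Y=\partial_t\gamma$ has endpoint values $\dot y$ and $\dot y_j$. The Gauss equation gives
$$|Y''|\lesssim\varrho_j^2|\mathrm{II}||\mathrm{II}(Y,\cdot)|=o\big(\varrho_j/t_j+|Y+\nabla b|\big).$$
Since $|Y+\nabla b|\lesssim\mathcal E+\sup|Y''|$, we obtain $Y''=o(\mathcal E)$. Thus $\dot\xi=Y'(0)=\dot y_j-\dot y+o(\mathcal E)$, which proves (S10).

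**Step 4: the limit.** Let $\eta_i(s)$ be the coordinates of $\xi/\varrho_j$ in an eigenframe of $H$. This frame converges and has derivative $o(1/t)$. So
$$\eta_i'=-\Lambda_i\eta_i+\varphi_i+o\Big(1+\sum_l|\Lambda_l\eta_l|\Big),\qquad\Lambda_i(s)=t_j\lambda_i(st_j).$$
The $\eta_i$ are bounded. The forcing terms $\varphi_i$ converge to combinations of $s^{\alpha-1}$ with $\alpha\in\mathcal A$. Each $\Lambda_i$ has constant sign, and it converges either to $\pm\infty$ or to $\alpha_i/s$ with $\alpha_i\in\mathcal A$.

Differentiating $\sum_i\operatorname{sign}(\Lambda_i)|\eta_i|$ shows that $\sum_i|\Lambda_i\eta_i|$ is bounded in $L^1_{\rm loc}$. The error term therefore tends to zero in $L^1_{\rm loc}$.

By variation of constants, forwards or backwards in time, the coordinates with $|\Lambda_i|\to\infty$ tend to zero locally uniformly. Along a subsequence, the others converge to solutions of $\eta'=-\alpha_i\eta/s+\lim\varphi_i$. These have the announced form. By (S10), so does the limit of $\zeta_j$. ∎

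### D.2 Proof of Corollary 1

By Theorem 1, eventually either $d>t^{-2}$ or $d\le t^{-2}$.

**Slow trajectories.** Suppose $d>t^{-2}$. Łojasiewicz's bound $d\lesssim t^{-\theta}$ shows that $td^\dagger$ has a finite negative limit. By A.1, $|\dot x|\asymp|\dot d|\asymp d/t$. Hence
$$f(x)-f(x_\infty)\ge\int_t^{2t}|\dot x|^2\gtrsim d^2/t.$$
With Theorem 2, this is the second case.

**Fast trajectories.** Suppose $d\le t^{-2}$. The Hessian along $x$ is then a constant symmetric matrix plus an integrable one. The velocity solves the linearised equation and tends to zero. By Levinson's theorem, it decays exponentially.

It remains to discard the fast trajectories whose limit is not a local minimum. Partition the semialgebraic set of such critical points into connected smooth manifolds $\mathcal S$, on each of which the Hessian has a constant number $p$ of positive eigenvalues. The tangent space of $\mathcal S$ lies in the kernel of the Hessian. If $\dim\mathcal S+p=n$, the Hessian is positive definite in the normal directions, and $\mathcal S$ consists of local minima. Hence $\dim\mathcal S+p<n$.

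The local strong stable manifolds of the points of $\mathcal S$ have dimension $p$ and depend in a $C^1$ way on the base point. Their union is therefore null. Every trajectory converging exponentially to a point of $\mathcal S$ lies in this union at some integer time. The corresponding initial points form a null set. ∎
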